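# Optimality of Virtual Rings among Monotone, History-Independent Overlay Repair Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual-ring overlay for decentralized federated learning repairs itself without dropping a link between live clients, and its topology depends only on which clients are alive. We ask whether any protocol with these two properties withstands more targeted failures at the same degree, and we show that none improves the exponent. With $N$ clients and maximum degree $d$, a constant spectral gap can be maintained under $N^\alpha$ adversarial failures, $0<\alpha<1$, if and only if $\alpha<1-1/\lfloor d/2\rfloor$. When $\alpha$ is $\varepsilon$ below this threshold, the best possible vertex expansion is $\Theta_d(\varepsilon)$, and random virtual rings attain it. Above the threshold, the expansion of every protocol decays polynomially. In degree three, a number of failures independent of $N$ already creates an arbitrarily severe bottleneck. The main tool is a structure theorem which shows that every such protocol can be attacked as though it consisted of $\lfloor d/2\rfloor$ rings.

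**Key words.** Decentralized federated learning; Overlay networks; Expander graphs; History independence.

**AMS subject classifications.** 05C48, 68M15, 68W15.

## 1. Introduction

In *decentralized federated learning* (DFL), $N$ clients solve
$$\min_{\boldsymbol w}\ \frac1N\sum_{i=1}^N f_i(\boldsymbol w)$$
without a server. Each client takes gradient steps on its own loss $f_i$ and then averages its model with those of its neighbors in an overlay network. In the worst case, one averaging step contracts the disagreement between clients by a spectral parameter $\lambda$. The convergence and generalization bounds for decentralized federated averaging with momentum (DFedAvgM) contain the factors $(1-\lambda)^{-2}$ and $1/\ln(1/\lambda)$, respectively [16, 9]. The overlay should therefore be a sparse expander, and it should remain one when clients fail.

Hua, Miller, Bertozzi, Qian, and Wang [9] place the clients at random on several *virtual rings* and link each client to its two neighbors on every ring. When a client fails, its two neighbors on each ring link to each other. This protocol has two useful properties.

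- It is *history-independent*: the correct topology is a function of the set of live clients. Concurrent failures can thus be repaired in any order.
- It is *monotone*: a repair never removes a link between two live clients.

These properties leave a designer much freedom. Links may be held in reserve, and they may be switched on by arbitrary patterns of failures anywhere in the network. In this paper, *we ask whether this freedom can make an overlay of the same degree more reliable than virtual rings.*

### 1.1. Our contribution

We prove impossibility results for all monotone, history-independent protocols, with no restriction on locality or computation. Let $d$ be the maximum degree and $m=\lfloor d/2\rfloor$.

- After $tN^{1-1/m}$ suitably chosen failures, every protocol has expansion $\mathcal O_d(t^{-\gamma})$, where $\gamma=\gamma(d)>0$.
- After $N^{1-1/m-\varepsilon}$ suitably chosen failures, every protocol has expansion $\mathcal O_d(\varepsilon)$. An overlay of $m$ random rings matches this bound up to a constant factor.
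- A protocol that keeps constant expansion when a constant fraction of the clients fail needs degree $\Omega(\ln N/\ln\ln N)$.

### 1.2. Additional related works

*Ring overlays.* Unions of random Hamiltonian cycles were proposed as overlays by Law and Siu [12]. The authors of [9] leave theoretical guarantees under failures as a future direction. Its successor FedLay [10] suggests computing the coordinates with a public hash function, in which case an attacker knows the whole protocol. Pandurangan, Robinson, and Trehan [14] point out that the guarantees of [12] degrade under adversarial deletions. These works concern particular constructions. We know of no earlier bound on expansion for the whole class of protocols studied here.

*Self-healing networks.* Protocols that use history and drop links can maintain bounded-degree expanders under arbitrary deletions [14, 5]. Without repair, a large expanding subnetwork survives [2], but it may omit live clients. Saia and Trehan [15] prove lower bounds on the degree increase of local healing algorithms.

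*Monotonicity and history independence.* Monotonicity comes from consistent hashing [11]. The closest precedent for our question is due to Aspnes, Safra, and Yin [1], who prove load lower bounds for all monotone ranged hash functions. Berger et al. [3] study the switching cost of memoryless assignments. Neither paper treats expansion.

*Tools.* Lemma A.1 adapts the sampling method of Clarkson and Shor [4], in the form given by Gärtner and Welzl [8]. We also use theorems of Erdős [6] and Friedman [7], which are stated where they are needed.

### 1.3. Notations

The set of clients is $V=\{1,\dots,N\}$, with $N\ge4$. Throughout, $d\ge2$ and $m=\lfloor d/2\rfloor$. For a vertex set $A$ of a graph $G$, let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$. The vertex expansion of $G$ is
$$h(G)=\min_{0<|A|\le |V(G)|/2}\frac{|\partial A|}{|A|}.$$
Vectors and matrices are written in boldface. A subscript $d$ on $\mathcal O$ or $\Theta$ means that the implied constants depend only on $d$.

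### 1.4. Organization

Section 2 defines repair protocols and states the impossibility results. Section 3 shows that virtual rings match them and compares other designs. Section 4 concludes. The proofs are in the appendix.

## 2. Theory of Repair Protocols

**Definition 2.1 (Repair protocol).** Let $1\le k\le N/2$. A *$(d,k)$-protocol* $\mathcal G$ assigns to every failure set $F\subseteq V$ with $|F|\le k$ a simple graph $G_F$ on $V\setminus F$, subject to the two assumptions below. Its expansion is $h(\mathcal G)=\min_{|F|\le k}h(G_F)$.

**Assumption 1 (Bounded degree).** Every $G_F$ has maximum degree at most $d$.

**Assumption 2 (Monotonicity).** If $F\subseteq F'$, $uv$ is an edge of $G_F$, and $u,v\notin F'$, then $uv$ is an edge of $G_{F'}$.

History independence is built into the definition. Examples include a fixed graph with no repair, rings with arbitrary coordinates, skip graphs with a bounded number of levels, minimum spanning trees of generic points in the plane, and unions of these. For a randomized protocol, our results apply to each value of the seed, so the failure set may depend on the seed.

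Expansion controls $\lambda$ whatever weights the clients use. Let $\boldsymbol M\succeq-\boldsymbol I$ be a symmetric matrix with unit row sums whose off-diagonal entries are nonnegative and vanish outside the edges of $G$. Every mixing matrix of [9] is of this kind. Let $\lambda$ be the norm of $\boldsymbol M$ on $\boldsymbol 1^\perp$.

The off-diagonal entries of each row sum to at most $2$. If $|A|\le|V(G)|/2$ and $\boldsymbol x$ is the centered indicator of $A$, then $\boldsymbol x^\top(\boldsymbol I-\boldsymbol M)\boldsymbol x\le2|\partial A|$ and $\|\boldsymbol x\|^2\ge|A|/2$. Hence
$$1-\lambda\le4h(G).\tag{2.1}$$
Conversely, let $G$ be connected, with Laplacian $\boldsymbol L$ and reduced condition number $\kappa=\lambda_{\max}(\boldsymbol L)/\lambda_2(\boldsymbol L)$. Cheeger's inequality $\lambda_2(\boldsymbol L)\ge h(G)^2/(2d)$ [13] and the bound $\lambda_{\max}(\boldsymbol L)\le2d$ show that the matrix $\boldsymbol I-2\boldsymbol L/(\lambda_2(\boldsymbol L)+\lambda_{\max}(\boldsymbol L))$ used in [9] satisfies
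$$1-\lambda=\frac2{\kappa+1}\ge\frac{h(G)^2}{4d^2}.\tag{2.2}$$

### 2.1. Structure of repair protocols

Consider first an attack on $m$ rings. Cut each ring into arcs of about $k/(mD)$ clients, and call the pair of endpoints of an arc a *block*. Each client lies in $m$ arcs. To attack a set $A$ of $D$ clients, delete all other clients inside their arcs, sparing the endpoints of those arcs. Every outside neighbor of $A$ then belongs to a block of a member of $A$. If the members of $A$ share their blocks, $A$ becomes a bottleneck.

Our main theorem finds such a system of blocks in every protocol.

**Theorem 2.2 (Structure).** For every $d\ge2$ there is a constant $C=C(d)\ge1$ with the following property. Let $D\ge2$ be an integer, and consider any $(d,k)$-protocol with $k\ge D^C$. Then there are

- a set $X\subseteq V$ with $|X|\ge N/D^C$,
- a family $\mathcal B$ of at most $D^CN/k$ subsets of $V$, each of size at most $d$, and
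- for each $u\in X$, a set $T_u=B_1(u)\cup\dots\cup B_m(u)$ with $B_i(u)\in\mathcal B$ and $|T_u|\le d$,

such that for every $A\subseteq X$ with $|A|\le D$, some $F\subseteq V\setminus A$ with $|F|\le k$ gives
$$\partial A\subseteq\bigcup_{u\in A}T_u\qquad\text{in }G_F.$$

The essential point is that $\lfloor d/2\rfloor$ blocks per client suffice. Sampling alone gives $d$ blocks: protect a sparse random set, and delete every other client that could become a neighbor of $u$. This leaves $u$ with at most $d$ neighbors, all protected.

To halve the count, we show that one of these neighbors can be eliminated, absorbed into an existing block, or exchanged for a new block that occupies *two* links of $u$. The reason is a parity obstruction, Lemma A.3: a monotone rule cannot keep a group of clients at degree exactly one.

### 2.2. Limits on expansion

**Theorem 2.3 (Above the threshold).** For every $d\ge2$ there is $\gamma=\gamma(d)>0$ such that every $(d,k)$-protocol satisfies
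$$h(\mathcal G)\le2d\left(\frac{N^{1-1/m}}{k}\right)^{\gamma}.$$
More precisely, if $D\ge2$ is an integer and $k\ge D^{1/\gamma}N^{1-1/m}$, then some $G_F$ contains $D$ clients with at most $d$ outside neighbors in total.

The loss of expansion begins before $k$ reaches $N^{1-1/m}$.

**Theorem 2.4 (Below the threshold).** Fix $d\ge4$ and $0<\varepsilon<1-1/m$, and let $k=\lfloor N^{1-1/m-\varepsilon}\rfloor$. For all sufficiently large $N$, every $(d,k)$-protocol satisfies
$$h(\mathcal G)\le2^mm^3d\,\varepsilon.$$

The next result allows the degree to grow with $N$.

**Theorem 2.5 (A constant fraction of failures).** Fix $0<\delta\le1/2$. For all sufficiently large $N$, every $(d,\lfloor\delta N\rfloor)$-protocol with $d\le\ln N/(4\ln\ln N)$ satisfies $h(\mathcal G)\le1/\ln N$.

By (2.1), each of these theorems also bounds $1-\lambda$, even if the mixing weights are reoptimized after the failures.

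## 3. Network Topology Design

Give each client $m$ independent uniform coordinates in $[0,1)$. Let $G_F$ join the clients of $V\setminus F$ that are cyclically consecutive in some coordinate. This is the protocol of [9], with parallel links merged and without the optional extra link for clients adjacent on several rings. It satisfies Assumptions 1 and 2, and we denote it by $\mathcal G^{\rm ring}$. A first-moment estimate shows that Theorem 2.4 is tight.

**Proposition 3.1.** In the setting of Theorem 2.4, $h(\mathcal G^{\rm ring})\ge\varepsilon/(16m)$ with probability tending to one.

**Corollary 3.2 (Optimality of virtual rings).** In the setting of Theorem 2.4, for all sufficiently large $N$,
$$\frac{\varepsilon}{16m}\le\max_{\mathcal G}h(\mathcal G)\le2^mm^3d\,\varepsilon,$$
where the maximum is over all $(d,k)$-protocols. For fixed $d\ge2$ and $0<\alpha<1$, there are $(d,\lfloor N^\alpha\rfloor)$-protocols that keep $1-\lambda$ bounded away from zero as $N\to\infty$ if and only if
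$$\alpha<1-\frac1{\lfloor d/2\rfloor}.$$

The first assertion combines Theorem 2.4 and Proposition 3.1, and (2.2) then gives the "if" direction. For the converse when $m\ge2$, restrict the protocol to smaller failure sets, apply Theorem 2.4 with arbitrarily small $\varepsilon$, and use (2.1). When $m=1$, use Theorem 2.3 and (2.1).

### 3.1. Comparison to other designs

*Odd degree: no gain in the exponent.* Degrees $2m$ and $2m+1$ have the same threshold. The experiments in [9] use a 3-regular overlay, obtained by adding chords to a ring. By Theorem 2.3, any protocol that repairs it within degree three can be driven to expansion $\eta$ by $\eta^{-\mathcal O(1)}$ failures, however large $N$ is. With degree four, two rings withstand $N^{1/2-\varepsilon}$ failures.

*Protocols that drop links.* Assumption 2 is necessary. Without it, one can choose a fresh bounded-degree expander for each $F$.

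*Protocols with memory.* History independence is also necessary, as the virtual-node idea of [14] shows. Take a 3-regular graph on $N$ *roles* with expansion $h_0>0$, and give one role to each client. Link two clients when they hold adjacent roles. When a client fails, pass each of its roles to a different survivor holding only one role.

After $f$ failures there are $N-2f$ such survivors, so this can continue for $N/3$ failures. No live link is dropped, and the degree is at most $6$. If $A$ contains at most half of the survivors, then $A$ and its complement each hold at least $|A|$ roles, so $|\partial A|\ge h_0|A|/6$. Thus a monotone protocol of degree six can withstand $N/3$ failures with memory, but not even $N^{2/3}$ without it.

## 4. Concluding Remarks

We determined the exponent of the number of targeted failures that a monotone, history-independent overlay of given degree can withstand. Throughout the range of smaller exponents, virtual rings have optimal expansion up to a factor depending only on the degree.

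Our constant $\gamma(d)$ is very small, and we have not tried to optimize it. For the best spectral gap at distance $\varepsilon$ below the threshold, (2.1) and (2.2) leave a range between orders $\varepsilon^2$ and $\varepsilon$. It would also be interesting to know whether a history-independent protocol of bounded degree can withstand a constant fraction of failures if it may drop a bounded number of live links per failure.

## Appendix A. Technical Proofs

We introduce three notions, prove the theorems, and then prove Lemmas A.1–A.3. The lemmas do not depend on the theorems.

**Potential neighbors.** Fix a $(d,k)$-protocol and a *budget* $b$, which is a positive integer with $(d+1)b\le k$. A *witness* for a pair $uv$ is a set $W$ with $|W|\le b$ such that $uv$ is an edge of $G_W$. In particular, $u,v\notin W$. For a set $K\subseteq V$ of protected clients, define
$$P_u(K)=\{v:\ uv\text{ has a witness disjoint from }K\},\qquad\Gamma(u)=P_u(\emptyset).$$
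The relation $v\in P_u(K)$ is symmetric in $u$ and $v$, and it does not depend on whether $u$ or $v$ belongs to $K$. Enlarging $K$ can only shrink $P_u(K)$.

**Frames.** A *frame of order $j$ and width $w$*, where $1\le w\le k$, consists of a nonempty set $X\subseteq V$, a family $\mathcal B\ni\emptyset$ of sets of size at most $d$, called blocks, and sets $W_u,T_u$ for each $u\in X$, such that

- $|W_u|\le w$ and $u\notin W_u$;
- $T_u$ is a set of $j$ neighbors of $u$ in $G_{W_u}$;
- $T_u$ is a union of at most $\lfloor j/2\rfloor$ blocks.

By Assumption 1, every frame has order at most $d$. The definition does not involve the budget.

**Shields.** Fix a frame, a budget $b$, and the integer $D$. An *$(s,Q)$-shield* is a pair $(Y,K)$ with $Y\subseteq X$, $|Y|\ge N/Q$, and $K\subseteq V$, for which the sets
$$S_u=\big(P_u(K\cup T_u)\cap K\big)\setminus T_u$$
satisfy $\big|\bigcup_{u\in Y}S_u\big|\le QN/b$ and, for every $u\in Y$,
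$$|P_u(K\cup T_u)|\le b/D,\qquad|S_u|\le s,\qquad S_u\cap W_u=\emptyset.$$
The set $S_u$ contains the protected potential neighbors of $u$ that its blocks do not yet cover. We aim to reach $s=0$.

### Proof of Theorem 2.2

Let $Q_0\ge16d$ be the integer in Lemma A.2, and put
$$q_0=Q_0D,\qquad q_{r+1}=q_r^{\,2\cdot7^d},\qquad\Lambda=(d+1)\prod_{r=1}^{d+1}(3q_r).$$
Choose $C=C(d)\ge1$ so that $2\Lambda^2\le D^C$ for all $D\ge2$. Define
$$w_0=\lfloor k/\Lambda\rfloor\ge\frac k{2\Lambda}\ge1,\qquad b_r=q_{r+1}w_r,\qquad w_{r+1}=3b_r.$$
For $0\le r\le d$ we have $(d+1)w_{r+1}\le\Lambda w_0\le k$, so each $b_r$ is a valid budget.

We proceed in rounds. Round $r$ starts with a frame of order at least $r$ and width $w_r$ such that
$$|X|\ge\frac N{q_r},\qquad|\mathcal B|\le\frac N{w_0}\prod_{i=1}^r(3q_i).\tag{A.1}$$
For $r=0$, take $X=V$, $\mathcal B=\{\emptyset\}$, and $T_u=W_u=\emptyset$.

In round $r$, use the budget $b_r$ and put $Q=q_r^2$. Then $Q\ge\max\{4q_r,16dD,Q_0\}$ and $b_r\ge16dDw_r$. Lemma A.1(d) gives a set $R$ with $|R|\le QN/b_r$ and a set $Y\subseteq X$ with $|Y|\ge N/Q$, such that $|P_u(R)|\le b_r/D$ and $R\cap W_u=\emptyset$ for all $u\in Y$. By Lemma A.1(a), $(Y,R)$ is a $(d,Q)$-shield.

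Apply Lemma A.2 up to $d$ times, with parameters $Q,Q^7,\dots,Q^{7^{d-1}}$. Its condition on the budget holds because $b_r=Q^{7^d}w_r$. We obtain either a $(0,q_{r+1})$-shield, or a frame of larger order and width $w_{r+1}$ with
$$|X'|\ge N/q_{r+1},\qquad|\mathcal B'|\le q_{r+1}\big(|\mathcal B|+N/b_r\big).$$
Since $b_r\ge w_0$, such a frame satisfies (A.1) for $r+1$, and we begin the next round with it.

No frame has order greater than $d$. Hence some round $r\le d$ produces a $(0,q_{r+1})$-shield $(Y,K)$. At that point
$$|Y|\ge N/\Lambda\ge N/D^C,\qquad|\mathcal B|\le\Lambda N/w_0\le2\Lambda^2N/k\le D^CN/k.$$
After padding with the empty block, each $T_u$ is a union of $m$ blocks.

Let $A\subseteq Y$ with $|A|\le D$, and put $K_A=K\cup\bigcup_{u\in A}T_u$. For $u\in A$ we have $P_u(K_A)\subseteq P_u(K\cup T_u)$. Therefore $\sum_{u\in A}|P_u(K_A)|\le b_r$, and $P_u(K_A)\cap K\subseteq T_u$ because $S_u=\emptyset$. Lemma A.1(c), applied with $K_A$, gives the required failure set. The theorem follows with $Y$ in the role of $X$. ∎

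### Proof of Theorem 2.3

Put $\gamma=1/(2C+1)$, and suppose that $k\ge D^{2C+1}N^{1-1/m}$. In Theorem 2.2, the number of possible tuples $(B_1(u),\dots,B_m(u))$ is at most
$$\left(\frac{D^CN}k\right)^m\le\frac N{D^{(C+1)m}}\le\frac{|X|}D.$$
Hence some $D$ clients have the same tuple. They form a set $A$ with $|\partial A|\le d$ in some $G_F$. Since $D\le k/2\le N/4\le|V\setminus F|/2$, this gives $h(\mathcal G)\le d/D$.

For general $k$, let $t=k/N^{1-1/m}$. If $t^\gamma\ge2$, take $D=\lfloor t^\gamma\rfloor\ge t^\gamma/2$. Otherwise the claim follows from the trivial bound $h(\mathcal G)\le d$. ∎

### Proof of Theorem 2.4

We use the following theorem of Erdős [6]. For fixed $m,s\ge2$ and sufficiently large $\nu$, every $m$-uniform hypergraph with $\nu$ vertices and at least $\nu^{m-s^{1-m}}$ edges contains a complete $m$-partite hypergraph with $s$ vertices in each part.

If $2^mm^2\varepsilon>1$, the claim follows from $h(\mathcal G)\le d$. Otherwise put
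$$s=\big\lfloor(2m^2\varepsilon)^{-1/(m-1)}\big\rfloor\ge2,\qquad\sigma=s^{1-m},\qquad D=s^m.$$
Then $2m^2\varepsilon\le\sigma\le2^mm^2\varepsilon$. For large $N$ we have $k\ge D^C$ and $D\le N/4$, and we apply Theorem 2.2. If $D$ clients have the same tuple of blocks, then $h(\mathcal G)\le d/D\le d\sigma$ and we are done.

Otherwise there are at least $N/D^{C+1}$ distinct tuples. View them as the edges of a hypergraph on $m$ disjoint copies of $\mathcal B$. It has $\mathcal O(N^{1/m+\varepsilon})$ vertices, so we may add isolated vertices to reach $\nu=\lceil N^{1/m+2\varepsilon}\rceil$. We have
$$\Big(\frac1m+2\varepsilon\Big)(m-\sigma)=1+2m\varepsilon-\frac\sigma m-2\varepsilon\sigma\le1-2\varepsilon\sigma<1.$$
For large $N$, Erdős's theorem therefore gives $s^m$ distinct tuples that use at most $ms$ blocks in total. Let $A$ contain one client for each of these tuples. By Theorem 2.2, $|\partial A|\le msd$ in some $G_F$. Thus $h(\mathcal G)\le md\sigma\le2^mm^3d\,\varepsilon$. ∎

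### Proof of Theorem 2.5

Put $k=\lfloor\delta N\rfloor$, $b=\lfloor k/(d+1)\rfloor$, and $D=d\lceil\ln N\rceil$. For large $N$, apply Lemma A.1(d) with $X=V$, $W_u=\emptyset$, and $w=1$. It gives a set $R$ of size at most $r=16dDN/b$ such that at least $N/4$ clients satisfy $|P_u(R)|\le b/D$.

Each set $P_u(R)\cap R$ has at most $d$ elements, by Lemma A.1(a). Since $DN/b=\mathcal O(d^2\ln N)=o(\ln^3N)$, the number of such subsets of $R$ is at most
$$(er/d)^d=(16eDN/b)^d\le(\ln N)^{3d}\le N^{3/4}.$$
Hence $D$ of these clients have the same set $P_u(R)\cap R$. Lemma A.1(c) gives $h(\mathcal G)\le d/D\le1/\ln N$. ∎

### Proof of Proposition 3.1

*Large sets.* Friedman's theorem [7] states that, for fixed $m\ge2$, the multigraph formed by $m$ independent uniform Hamiltonian cycles has second adjacency eigenvalue at most $2\sqrt{2m-1}+o(1)$ with probability tending to one. On this event, every $A$ with $|A|\le N/2$ has at least
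$$\big(m-\sqrt{2m-1}-o(1)\big)|A|\ge|A|/4$$
outgoing ring edges before any failure. It therefore has at least $|A|/(8m)$ outside neighbors. At most $k$ of them fail, so $|\partial A|\ge|A|/(16m)$ in $G_F$ whenever $|A|\ge16mk$.

*Small sets.* Suppose that some $G_F$ has a set $A$ of size $s<16mk$ with $|\partial A|<\varepsilon s/4$. Let $r$ be the total number of maximal runs of $A$ on the $m$ repaired rings. Exactly $2r$ ring edges leave $A$, and each outside client receives at most $2m$ of them. Hence $r<m\varepsilon s/4$.

Each run, together with the failed clients between its ends, occupies a cyclic interval of ranks on the original ring. Let $I_i$ be the union of these intervals on ring $i$. Then $|I_i|\le s+k\le17mk$.

There are at most $(mN^2)^{m\varepsilon s/4}$ choices for $(I_1,\dots,I_m)$ and at most $N^s$ choices for $A$. For fixed choices, the probability that $I_i$ contains the ranks of $A$ for every $i$ is at most $(17mk/N)^{ms}$. Since $N(k/N)^m\le N^{-m\varepsilon}$, the probability that any such set exists is at most
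$$\sum_{s\ge1}\Big((mN^2)^{m\varepsilon/4}(17m)^mN^{-m\varepsilon}\Big)^s=\mathcal O(N^{-m\varepsilon/2}).\qquad∎$$

### Supporting lemmas

**Lemma A.1 (Sampling).** For any budget $b$, the following hold.

(a) $|P_u(K)\cap K|\le d$ for all $u$ and $K$.

(b) $|\Gamma(u)|\le4db$ for all $u$.

(c) If $\sum_{u\in A}|P_u(K)|\le b$, then some $F\subseteq V\setminus A$ with $|F|\le b$ gives $\partial A\subseteq\bigcup_{u\in A}(P_u(K)\cap K)$ in $G_F$.

(d) Let $|W_u|\le w$ for all $u\in X$, where $w\ge1$ and $b\ge16dDw$. Then there is a set $R$ with $|R|\le16dDN/b$ such that at least $|X|/4$ clients $u\in X$ satisfy $|P_u(R)|\le b/D$ and $R\cap W_u=\emptyset$.

*Proof.* (a) Suppose that $P_u(K)\cap K$ contains $d+1$ clients, and choose for each a witness disjoint from $K$. The union $W$ of these witnesses has size at most $k$ and avoids $K\cup\{u\}$. By Assumption 2, all $d+1$ clients are neighbors of $u$ in $G_W$. This contradicts Assumption 1.

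(b) Let $R$ contain each client independently with probability $p$. The events $v\in P_u(R)$ and $v\in R$ are independent, so (a) gives
$$p\,\mathbb E|P_u(R)|=\mathbb E|P_u(R)\cap R|\le d.\tag{A.2}$$
Take $p=1/(2b)$. A fixed witness avoids $R$ with probability at least $1/2$. Hence $|\Gamma(u)|/2\le\mathbb E|P_u(R)|\le2db$.

(c) Take $F=\big(\bigcup_{u\in A}P_u(K)\big)\setminus(K\cup A)$. Suppose that $uv$ is an edge of $G_F$ with $u\in A$ and $v\notin A$. Then $F$ is a witness for $uv$ disjoint from $K$, so $v\in P_u(K)$. Since $v\notin F\cup A$, it follows that $v\in K$.

(d) Sample $R$ with $p=4dD/b\le1/(4w)$. For each $u\in X$, each of the three events
$$|R|>4pN,\qquad|P_u(R)|>b/D,\qquad R\cap W_u\ne\emptyset$$
has probability at most $1/4$, by Markov's inequality and (A.2). So for some $R$, none of them occurs for at least $|X|/4$ clients. ∎

**Lemma A.2 (Improving a shield or a frame).** There is an integer $Q_0=Q_0(d)\ge16d$ with the following property. Suppose that a frame of order $j$ and width $w$ has an $(s,Q)$-shield, where $s\ge1$, $Q\ge Q_0$, and $b\ge Q^3w$. Then at least one of the following holds.

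(i) The same frame has an $(s-1,Q^7)$-shield for the same budget.

(ii) There is a frame of order $j+1$ or $j+2$ and width $3b$ with $|X'|\ge N/Q^7$ and $|\mathcal B'|\le Q^7(|\mathcal B|+N/b)$.

*Proof.* Let $(Y,K)$ be the shield, and put
$$\ell=3d+2,\qquad\eta=\frac1{8d\ell^2},\qquad\theta=\frac1{\ell\,2^{\ell+1}}.$$
We take $Q_0$ sufficiently large in terms of these constants. Note that $w+2b\le3b\le k$.

*Step 1: forming groups.* If $S_u=\emptyset$ for at least half of $Y$, these clients give (i). Otherwise, choose an *anchor* in $S_u$ for each of at least $N/(2Q)$ clients $u$. Split the clients with a common anchor into groups of size exactly
$$g=\lceil b/(4Q^2)\rceil\ge Qw/4,$$
discarding at most $g-1$ clients per anchor. There are at most $QN/b$ anchors, so at most $N/(4Q)$ clients are discarded.

The groups are disjoint, there are at most $4Q^2N/b$ of them, and their union $Y^*$ has size at least $N/(4Q)$. Write $a_Z$ for the anchor of a group $Z$. For every $u\in Z$,
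$$a_Z\in K\cap P_u(K\cup T_u),\qquad a_Z\notin\{u\}\cup T_u\cup W_u.\tag{A.3}$$

*Step 2: absorbing the anchor into a block.* Call $u\in Z$ *aligned* if $|\Gamma(t)\cap Z|\ge\eta g$ for some $t\in T_u$. Suppose that at least $\eta|Y^*|$ clients are aligned, and let $X'$ be the set of these clients.

For $u\in X'$, let $T_u'=T_u\cup\{a_Z\}$. Let $W_u'$ be the union of $W_u$ and a witness for $ua_Z$ disjoint from $T_u$. By (A.3), $|T_u'|=j+1$ and $W_u'$ avoids $T_u'\cup\{u\}$. By Assumption 2, every member of $T_u'$ is a neighbor of $u$ in $G_{W_u'}$.

To express $T'_u$ as a union of blocks, take $t\in T_u$ with $|\Gamma(t)\cap Z|\ge\eta g$, and replace a block $B\ni t$ of $u$ by $B\cup\{a_Z\}$. This new block lies in $T_u'$, so it has size at most $d$.

By Lemma A.1(b) and the disjointness of the groups, a fixed $t$ satisfies $|\Gamma(t)\cap Z|\ge\eta g$ for at most $4db/(\eta g)\le16dQ^2/\eta$ groups. So at most $16d^2Q^2|\mathcal B|/\eta$ new blocks arise. Since $|X'|\ge\eta N/(4Q)$, we obtain (ii).

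From now on, assume that fewer than $\eta|Y^*|$ clients are aligned.

*Step 3: applying the parity obstruction.* Choose a uniformly random group $Z$, and then independent uniform clients $u_1,\dots,u_\ell\in Z$. Call the tuple *generic* if, for all $i\ne i'$,
$$u_{i'}\notin\{u_i\}\cup W_{u_i}\cup T_{u_i}\cup\bigcup_{t\in T_{u_i}}\Gamma(t).\tag{A.4}$$
Each $u_i$ is uniform on $Y^*$, so it is aligned with probability less than $\eta$. Given $Z$ and a client $u_i$ that is not aligned, (A.4) fails with probability at most $(1+w+d)/g+d\eta$. The tuple therefore fails to be generic with probability at most
$$\ell\eta+\ell^2\left(\frac{4(d+2)}Q+d\eta\right)\le\frac12.$$

For a generic tuple, put $U=\{u_1,\dots,u_\ell\}$ and $K^*=K\cup T_{u_1}\cup\dots\cup T_{u_\ell}$. For $U'\subseteq U$, define a graph $H_{U'}$ on $U'\cup\{a_Z\}$ by joining $x$ and $y$ when
$$y\in P_x(K^*\cup U').$$
Shrinking $U'$ preserves all edges between the remaining vertices. By Lemma A.1(a), $a_Z$ has degree at most $d$ in each of these graphs. Lemma A.3 thus gives a set $U'$ and a client $u_i\in U'$ whose degree in $H_{U'}$ is not one.

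The tuple is exchangeable. Hence, with probability at least $1/(2\ell)$, it is generic and $i=1$ is a valid choice. There are then a fixed set $I\subseteq\{2,\dots,\ell\}$ and a fixed outcome, either "degree zero" or "degree at least two," for which the following event has probability at least $\theta$: the tuple is generic, and $u_1$ has that outcome in $H_{\{u_1\}\cup\{u_i:\,i\in I\}}$.

For each group $Z$, fix values of $u_2,\dots,u_\ell$ that maximize the conditional probability of this event. Let $Y_1\subseteq Y^*$ be the set of clients $u$ for which the event holds with $u_1=u$ and with the values fixed for the group of $u$. Then
$$|Y_1|\ge\theta|Y^*|\ge2N/Q^2.$$
Using the values fixed for $Z$, define
$$U_Z=\{u_i:i\in I\},\qquad E_Z=U_Z\cup T_{u_2}\cup\dots\cup T_{u_\ell},$$
so that $|E_Z|\le\ell(d+1)$. For $u\in Y_1\cap Z$, the neighborhood of $u$ in $H_{\{u\}\cup U_Z}$ is
$$P_u(K\cup T_u\cup E_Z)\cap\big(U_Z\cup\{a_Z\}\big).\tag{A.5}$$

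*Step 4: the outcome is degree at least two.* For $u\in Y_1\cap Z$, choose distinct $y,y'$ in (A.5). By (A.3) and (A.4), neither lies in $T_u\cup W_u$. Choose witnesses for $uy$ and $uy'$ disjoint from $K\cup T_u\cup E_Z$, a set that contains both $y$ and $y'$.

Let $W_u'$ be the union of $W_u$ and these two witnesses, and let $T_u'=T_u\cup\{y,y'\}$. Then $|W_u'|\le3b$, and $W_u'$ avoids $T_u'\cup\{u\}$. By Assumption 2, $T_u'$ is a set of $j+2$ neighbors of $u$ in $G_{W_u'}$.

Use $\{y,y'\}$ as one additional block. Each group contributes at most $\ell^2$ such pairs, so there are at most $4\ell^2Q^2N/b$ new blocks. This proves (ii) with $X'=Y_1$.

*Step 5: the outcome is degree zero.* Let $u\in Y_1\cap Z$. The set (A.5) is empty. By (A.4) and the symmetry of $\Gamma$, the sets $T_{u_2},\dots,T_{u_\ell}$ are disjoint from $\Gamma(u)$. Consequently,
$$P_u(K\cup T_u\cup E_Z)\cap\big(E_Z\cup\{a_Z\}\big)=\emptyset.\tag{A.6}$$
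Protecting $E_Z$ thus removes the anchor from $S_u$ and adds nothing to it. It remains to do this for many groups at once.

Call a pair $(u,Z')$ a *conflict* if $u\in Y_1$, $Z'$ is a group not containing $u$, and $\Gamma(u)\cap E_{Z'}\ne\emptyset$. By symmetry and Lemma A.1(b), the number of conflicts is at most
$$\frac{4Q^2N}b\cdot\ell(d+1)\cdot4db\le Q^3N.$$
Select each group independently with probability $\rho=Q^{-5}$. Let $Y'$ consist of the clients of $Y_1$ whose own group is selected and which conflict with no selected group. Then
$$\mathbb E|Y'|\ge\rho\,\frac{2N}{Q^2}-\rho^2Q^3N=\frac N{Q^7}.$$
Fix a selection with $|Y'|\ge N/Q^7$, and let $K'$ be the union of $K$ and the sets $E_Z$ of the selected groups.

For $u\in Y'\cap Z$, we have $P_u(K'\cup T_u)\subseteq P_u(K\cup T_u\cup E_Z)$. By (A.6), this set avoids $a_Z$ and $E_Z$. It also avoids every other selected $E_{Z'}$, since it lies in $\Gamma(u)$. The set $S_u'$ defined by $K'$ is therefore contained in $S_u\setminus\{a_Z\}$. The remaining shield conditions are inherited from $(Y,K)$, so $(Y',K')$ satisfies (i). ∎

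**Lemma A.3 (Parity obstruction).** Let $|U|=3d+2$ and $a\notin U$. For each $U'\subseteq U$, let $H_{U'}$ be a simple graph on $U'\cup\{a\}$ in which $a$ has degree at most $d$. Suppose that shrinking $U'$ preserves all edges between the remaining vertices. Then there are $U'\subseteq U$ and $u\in U'$ such that the degree of $u$ in $H_{U'}$ is not one.

*Proof.* Suppose that all these degrees equal one. In $H_U$, at most $d$ vertices are adjacent to $a$. The other vertices of $U$, at least $2d+2$ in number, are matched among themselves. Choose $d+1$ matched pairs $x_iy_i$.

In $H_{U\setminus\{y_i\}}$, every vertex of $U\setminus\{x_i,y_i\}$ keeps its old neighbor and so cannot be adjacent to $x_i$. The unique neighbor of $x_i$ must therefore be $a$. All the edges $x_ia$ persist in $H_{U\setminus\{y_1,\dots,y_{d+1}\}}$. There $a$ has degree at least $d+1$, a contradiction. ∎
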